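# Beyond the 1/T Rate for Minimizing Finite Sums with Infinite Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Injecting noise into the training samples turns a finite sum into an expectation. The variance reduction methods designed for this problem, including S-SAGA of Zheng and Kwok and later accelerated methods, have error of order $1/T$ after $T$ evaluations of the loss derivative. In this paper, we show that linear models admit a faster rate whenever the characteristic function of the noise and its gradient can be computed, as with dropout. For $n$ samples and arbitrary smooth convex losses, the proposed algorithm has error $O(n^2/T^3)$ on strongly convex problems. The bound does not depend on the dimension, and each evaluation costs nearly the same as in S-SAGA. A matching lower bound holds for dropout. Smoother losses give the optimal rate $n^{2r}/T^{2r+1}$, and logistic regression with dropout is solved in time polylogarithmic in the inverse accuracy. Gaussian and Poisson noise are covered up to logarithmic factors.

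## 1. Introduction

A linear model is usually trained by minimizing a regularized average of $n$ losses. On smooth and strongly convex problems, variance reduction methods do this at a linear rate (Johnson & Zhang, 2013; Defazio et al., 2014). To improve generalization, each sample $x_i\in\mathbb R^d$ is often replaced by a randomly perturbed copy $\hat x_i=\psi(x_i,\xi_i)$. The problem is then

$$\min_\theta\; F(\theta)\equiv\frac1n\sum_{i=1}^n \mathbf E\big[\phi_i(\hat x_i^T\theta)\big]+g(\theta),\tag{1}$$

where $\phi_i$ is a loss and $g$ is a regularizer.

Zheng & Kwok (2018) proposed S-SAGA for (1). It uses the means $\mathbf E\hat x_i$ and stores one scalar per sample. On $\mu$-strongly convex problems, their main result (Theorem 2, and Theorem 4 with iterate averaging) is an $O(1/T)$ rate. The excess risk of the averaged iterate has leading term $O(\sigma_c^2/(\mu T))$, where $\sigma_c^2$ measures only the injected noise. Later work on perturbed finite sums improved the transient term (Kulunchakov & Mairal, 2020), but the rate remained $1/T$.

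That rate is unavoidable if only draws and means of the perturbed samples are available. However, injected noise is chosen by the user, so its distribution is known. In this paper, we use this knowledge together with the fact that each loss is a function of one variable. The results are as follows.

- Under the smoothness and convexity conditions of S-SAGA, and with a computable characteristic function, the rate improves to $n^2/T^3$ (Theorem 1). The complexity thus drops from order $1/\epsilon$ to order $n^{2/3}/\epsilon^{1/3}$.
- If the $r$th derivative of the loss is also Lipschitz, the rate is $n^{2r}/T^{2r+1}$. For the logistic loss, the complexity is of order $\log^2(1/\epsilon)$ (Theorem 3).
- The algebraic rates are optimal for dropout. The lower bound matches in $T$, $n$, the condition number and the norm of the solution (Theorem 4).
- If only the means are known, a simpler variant still improves on S-SAGA. It needs $O(d)$ space, has an exponentially decaying transient, and involves the noise only at the solution (Theorem 2).

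**Notations.** $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_\infty$ is the essential supremum of a function, and $\mathrm i=\sqrt{-1}$. For a random vector, $\mathrm{Var}(X)=\mathbf E\|X-\mathbf EX\|^2$. The letters $C,c$ denote positive absolute constants, and $C_r,c_r$ depend only on $r$. Running times count exact arithmetic operations and elementary function evaluations.

## 2. Related Work

### 2.1 Learning with Injected Noise

Write $f_i(\theta;\xi_i)=\phi_i(\hat x_i^T\theta)+g(\theta)$. As in S-SAGA, the means $\bar x_i=\mathbf E\hat x_i$ are taken to be available.

**Assumption 1.** The functions $\phi_i$ and $g$ are convex and smooth, every $f_i(\cdot\,;\xi_i)$ has an $L$-Lipschitz gradient, and $F$ is $\mu$-strongly convex.

Zheng & Kwok (2018) require in addition that every $f_i(\cdot\,;\xi_i)$ be strongly convex. Let $\theta_*$ be the minimizer of $F$, and put

$$\kappa=L/\mu,\qquad \delta(\theta)=F(\theta)-F(\theta_*),\qquad \Delta=\delta(\theta_0).$$

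Assumption 1 implies $\mathrm{Lip}(\phi_i')\|\hat x_i\|^2\le L$. So $\hat x_i$ is bounded unless $\phi_i$ is affine, and in that case replacing $\hat x_i$ by $\bar x_i$ does not change $F$. We may therefore fix constants such that $\phi_i'$ is $\beta_i$-Lipschitz and

$$\|\hat x_i\|\le R_i,\qquad \|\hat x_i-\bar x_i\|\le\rho_i\le 2R_i,\qquad \beta_iR_i^2\le L .$$

Let $\rho=\max_i\rho_i$. We measure the size of the noise by

$$\Lambda^2=\frac1n\sum_{i=1}^n\beta_i^2\rho_i^2R_i^2\le 4L^2.\tag{2}$$

The constant $\sigma_c^2$ of S-SAGA is a bound, along its iterates, on

$$\sigma_c^2(\theta)=\frac1n\sum_{i=1}^n\mathbf E\Big[\big(\phi_i'(\hat x_i^T\theta)-\phi_i'(\hat x_i'^T\theta)\big)^2\|\hat x_i\|^2\Big],$$

where $\hat x_i'$ is an independent copy of $\hat x_i$. Note that $\sigma_c^2(\theta)\le4\Lambda^2\|\theta\|^2$.

For the quadratic, exponential and Poisson losses, the expectation in (1) has a closed form under common noise models (van der Maaten et al., 2013). For the logistic loss, quadratic and Gaussian approximations have been used (Wager et al., 2013; Wang & Manning, 2013), but these change the objective. Dropout does give a finite sum. However, it has up to $n2^d$ terms, so the linear rates of finite-sum methods may apply only after exponentially many steps.

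### 2.2 Variance Reduction

S-MISO (Bietti & Mairal, 2017) removes the variance due to sampling $i$, and its bound involves the noise only at the solution. It needs $O(nd)$ space. The best general bound we know for perturbed finite sums is that of Kulunchakov & Mairal (2020). Their accelerated SVRG uses $O(n+d)$ space and has complexity

$$O\Big((n+\sqrt{n\kappa})\log\frac\Delta\epsilon+\frac{\tilde\sigma^2}{\mu\epsilon}\Big),$$

where $\tilde\sigma^2$ bounds the gradient variance due to the perturbation. Lan et al. (2019) treat stochastic finite sums without strong convexity. Frostig et al. (2015) and Jiang & Pananjady (2026) obtain sharp instance-dependent constants from i.i.d. samples. None of these rates is faster than $1/T$.

Faster rates are known when the gradient can be approximated as a function of the noise variable. Nobile et al. (2025) use least-squares control variates, with rates governed by a multivariate approximation error. Geiersbach et al. (2026) use nearest neighbors and obtain mean squared error $T^{-1-2/d_\xi}$, where $d_\xi$ is the effective dimension of the noise. This is optimal for general Lipschitz gradients. Both methods store past gradients, and their gains deteriorate when many features are perturbed independently. For linear models, we obtain the exponent of the case $d_\xi=1$ in every dimension.

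Several of our ingredients are known. Integrating an approximation exactly and sampling the remainder goes back to Bakhvalov (1959), as does the use of bumps with random signs for lower bounds. Li & Deshpande (2011) approximate a utility function by an exponential sum, so that its expectation factorizes over independent variables. Our inner iteration has the form of MiG (Zhou et al., 2018), which builds on Katyusha (Allen-Zhu, 2017). The restarts follow Ghadimi & Lan (2013) and Aybat et al. (2019). The coupling in Lemma 1 is a stability argument in the style of Hardt et al. (2016).

## 3. Fourier Control Variates

We construct unbiased estimates of the full gradient of the form

$$G_N(\theta)=\frac1n\sum_{i=1}^nG_{i,N}(\theta)+\nabla g(\theta).\tag{3}$$

The terms $G_{i,N}$ are independent, and each uses at most $4N$ evaluations of $\phi_i'$. These estimates serve as snapshot gradients in an accelerated SVRG method.

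### 3.1 Exploiting the Noise Structure

#### 3.1.1 Scalar Control Variate

The control variate of S-SAGA is a scalar multiple of $\hat x_i$. The scalar need not be stored, since it can be obtained from a second draw. Let $G_{i,N}$ be the average of $N$ independent copies of

$$\phi_i'(\hat x_i^T\theta)\,\hat x_i-\phi_i'(\hat x_i'^T\theta)\,(\hat x_i-\bar x_i).\tag{4}$$

**Proposition 1.** Under Assumption 1, the estimator (3)–(4) is unbiased and $\mathrm{Var}(G_N(\theta))\le\sigma_c^2(\theta)/(nN)$. Moreover, $\sigma_c^2(\theta)\le3\sigma_c^2(\theta_*)+12L\,\delta(\theta)$.

#### 3.1.2 Trigonometric Control Variate

In (4), the function $\phi_i'$ is approximated by a constant. A trigonometric polynomial is more accurate, and its expectation is available under the following condition.

**Assumption 2.** The radii $\rho_i$ are known, and $\Psi_i(w)=\mathbf E[e^{\mathrm iw^T\hat x_i}\hat x_i]$ can be computed in $O(d)$ operations for each $w\in\mathbb R^d$.

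S-SAGA uses only $\Psi_i(0)$. When the coordinates of $\hat x_i$ are independent,

$$[\Psi_i(w)]_k=\mathbf E\big[e^{\mathrm iw_k\hat x_{ik}}\hat x_{ik}\big]\prod_{l\ne k}\mathbf E\,e^{\mathrm iw_l\hat x_{il}},$$

and prefix and suffix products give all coordinates in $O(d)$ operations. For dropout with probability $p$,

$$\mathbf E\,e^{\mathrm iw\hat x_{ik}}=p+(1-p)e^{\mathrm iwx_{ik}/(1-p)},\qquad \mathbf E\big[e^{\mathrm iw\hat x_{ik}}\hat x_{ik}\big]=x_{ik}e^{\mathrm iwx_{ik}/(1-p)}.$$

Gaussian and Poisson noise also have closed forms. Being unbounded, they fall outside Assumption 1, and are treated in Appendix A.

Fix an order $r\ge1$; the basic choice is $r=1$. Let $\chi$ be the indicator of $[-2,2]$ convolved $r$ times with the uniform density on $[-1/r,1/r]$. This spline equals 1 on $[-1,1]$ and vanishes outside $[-3,3]$. For a given $i$ and $\theta$, put

$$o=\bar x_i^T\theta,\qquad W=\rho_i\|\theta\|,\qquad q(\tau)=\phi_i'(o+W\tau)-\phi_i'(o).$$

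If $W=0$, then $G_{i,N}=\phi_i'(o)\bar x_i$ is exact. Otherwise, let $H$ be the $2\pi$-periodic function equal to $\chi q$ on $[-\pi,\pi]$. Its discrete de la Vallée Poussin mean is

$$P(\tau)=\sum_{|k|<2N}a_ke^{\mathrm ik\tau},\qquad a_k=\min\Big\{1,2-\frac{|k|}N\Big\}\,\frac1{3N}\sum_{j=0}^{3N-1}H(\tau_j)e^{-\mathrm ik\tau_j},\tag{5}$$

where $\tau_j=2\pi j/(3N)$. Draw independent copies $\hat x^{(1)},\dots,\hat x^{(N)}$ of $\hat x_i$, and let $\hat\tau_l=(\theta^T\hat x^{(l)}-o)/W\in[-1,1]$. The estimator is

$$G_{i,N}=\phi_i'(o)\bar x_i+\sum_{|k|<2N}a_ke^{-\mathrm iko/W}\,\Psi_i\Big(\frac{k\theta}W\Big)+\frac1N\sum_{l=1}^N\big(q(\hat\tau_l)-P(\hat\tau_l)\big)\hat x^{(l)}.\tag{6}$$

Its accuracy depends on the smoothness of the losses.

**Assumption 3 (order $r$).** Each $\phi_i^{(r)}$ is Lipschitz, and there is $\lambda>0$ with $\|\phi_i^{(j+1)}\|_\infty\le\beta_i\,j!\,\lambda^{j-1}$ for $1\le j\le r$.

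For $r=1$, this already follows from Assumption 1.

**Proposition 2.** Under Assumptions 1–3, the estimator (3), (6) is unbiased and

$$\mathrm{Var}(G_N(\theta))\le\frac{64\pi^2\Lambda^2\|\theta\|^2}{nN}\,(1+\lambda\rho\|\theta\|)^{2r-2}\Big(\frac rN\Big)^{2r}.$$

In particular, for $r=1$ the variance is at most $64\pi^2\Lambda^2\|\theta\|^2/(nN^3)$.

#### 3.1.3 The Algorithm

Let $\Theta$ be $\mathbb R^d$ or a ball containing $\theta_0$ and $\theta_*$, and let $\Pi$ be the projection onto $\Theta$. Algorithm 2 is called *Fourier-SVRG* when it uses (6). It is called *Scalar-SVRG* when it uses (4), and in that case we set $r=0$.

> **Algorithm 1.** Stage$(\theta,K,N)$
>
> 1. $m\leftarrow\lceil192\kappa/K^2\rceil$; $\ \Gamma\leftarrow64/(\mu K^2)$; $\ \gamma\leftarrow\Gamma/m$; $\ z\leftarrow\theta$
> 2. **for** $k=1,\dots,K$ **do**
> 3. $\quad\alpha\leftarrow2/(k+3)$; $\ G\leftarrow G_N(\theta)$, using fresh draws
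> 4. $\quad$**for** $j=1,\dots,m$ **do**
> 5. $\qquad$draw $i$ uniformly, and a fresh perturbation $\xi$ for sample $i$
> 6. $\qquad y\leftarrow(1-\alpha)\theta+\alpha z$
> 7. $\qquad v\leftarrow\nabla f_i(y;\xi)-\nabla f_i(\theta;\xi)+G$
> 8. $\qquad z\leftarrow\Pi(z-\gamma v/\alpha)$
> 9. $\quad\theta\leftarrow(1-\alpha)\theta+\alpha\bar z$, where $\bar z$ is the mean of the $m$ values just produced in step 8
> 10. **return** $\theta$

> **Algorithm 2.** Input: $\theta_0$, budget $T$, order $r$, stage length $t_0\ge n+\sqrt{n\kappa}$
>
> 1. $S\leftarrow\lfloor T/(1000t_0)\rfloor$; $\ \bar t\leftarrow(1-2^{-1/(4r+1)})\,T/1000$
> 2. **for** $s=1,\dots,S$ **do**
> 3. $\quad t_s\leftarrow\max\{t_0,\ 2^{(s-S)/(4r+1)}\,\bar t\}$
> 4. $\quad K\leftarrow8+\lceil\kappa/t_s\rceil$; $\ N\leftarrow\lceil t_s/(nK)\rceil$
> 5. $\quad\theta_s\leftarrow$ Stage$(\theta_{s-1},K,N)$
> 6. **return** $\hat\theta_T=\theta_S$

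Algorithm 2 evaluates at most $T$ loss derivatives (Lemma 3), and $N\le\lceil T/n\rceil$ throughout.

Suppose that a draw and an evaluation of $\nabla g$ each take $O(d)$ operations. Scalar-SVRG then needs $O(d)$ space and $O(d)$ operations per loss derivative. The sum (3) is accumulated one sample at a time, so Fourier-SVRG also keeps no table.

Computing (5) and the values $P(\hat\tau_l)$ directly takes $O(N^2)$ operations. Hence Fourier-SVRG has the same $O(d)$ costs as long as the number of passes $T/n$ is at most $d$. In general, the FFT and fast multipoint evaluation (von zur Gathen & Gerhard, 2013, Chapter 10) give $O(d+\log^2N)$ operations per loss derivative and $O(d+N\log N)$ space. The values of $\chi$ are shared by all samples, and take $O(Nr^2)$ operations for each choice of $N$.

### 3.2 Convergence Analysis

#### 3.2.1 Fourier-SVRG

The following Theorem is the main result. It requires no more smoothness than S-SAGA does.

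**Theorem 1.** Let Assumptions 1 and 2 hold, and run Fourier-SVRG with $r=1$ in either of the following ways.

(a) Take $\Theta=\{\|\theta\|\le D\}$ for a known $D\ge\|\theta_*\|$, and $t_0=n+\sqrt{n\kappa}$.

(b) Take $\Theta=\mathbb R^d$ and $t_0=n+\sqrt{n\kappa}+500[(n\kappa_\xi)^{2/3}+(n\kappa\kappa_\xi)^{2/5}]$, where $\kappa_\xi\ge\Lambda/\mu$. In this case, put $D=\|\theta_*\|$, which need not be known.

Then, for every $T\ge1$,

$$\mathbf E[F(\hat\theta_T)]-F(\theta_*)\le4\Delta\,e^{-T/(1000t_0)}+C\,\frac{\Lambda^2D^2}\mu\,\frac{n^2}{T^3}\Big(1+\frac\kappa T\Big)^2.\tag{7}$$

Multiplying (7) by $2/\mu$ bounds $\mathbf E\|\hat\theta_T-\theta_*\|^2$. By (2), the choice $\kappa_\xi=2\kappa$ is always allowed. Solving (7) for $T$ gives the complexity.

**Corollary 1.** Let $\epsilon\le\Delta/2$ and $Q=\Lambda^2D^2/(\mu\epsilon)$. In case (a), the expected excess risk is at most $\epsilon$ with

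$$T=O\Big((n+\sqrt{n\kappa})\log\frac\Delta\epsilon+(n^2Q)^{1/3}+(n^2\kappa^2Q)^{1/5}\Big).$$

Without noise, $Q=0$ and the usual accelerated finite-sum complexity is recovered. With noise and $T\ge\kappa$, the last term of (7) is smaller than $\sigma_c^2/(\mu T)$ once the number of passes exceeds $C\Lambda D/\sigma_c$. From then on, the advantage grows as the square of the number of passes.

#### 3.2.2 Scalar-SVRG

When Assumption 2 fails, the scalar estimator is still available.

**Theorem 2.** Under Assumption 1, Scalar-SVRG satisfies

$$\mathbf E[F(\hat\theta_T)]-F(\theta_*)\le4\Delta\,e^{-T/(1000t_0)}+\frac{C\sigma^2}{\mu T}$$

in each of the following cases:

(a) $t_0=n+\sqrt{n\kappa}$ and $\sigma^2=\sup_{\theta\in\Theta}\sigma_c^2(\theta)$;

(b) $t_0=3072(n+\kappa)$ and $\sigma^2=\sigma_c^2(\theta_*)$.

Case (a) combines the noise constant of S-SAGA with the accelerated transient of Kulunchakov & Mairal (2020), in $O(d)$ space. Case (b) needs no variance bound along the iterates.

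### 3.3 Acceleration By Higher-Order Smoothness

**Theorem 3.** Let Assumptions 1 and 2 hold, and let $\Theta=\{\|\theta\|\le D\}$ with $D\ge\|\theta_*\|$.

(a) If Assumption 3 holds with order $r$, then Fourier-SVRG with $t_0=n+\sqrt{n\kappa}$ satisfies

$$\mathbf E[F(\hat\theta_T)]-F(\theta_*)\le4\Delta\,e^{-T/(1000t_0)}+C_r\frac{\Lambda^2D^2(1+\lambda\rho D)^{2r-2}}\mu\,\frac{n^{2r}}{T^{2r+1}}\Big(1+\frac\kappa T\Big)^{2r}.$$

(b) Suppose that Assumption 3 holds for all orders, with the same $\beta_i$ and $\lambda$. Let $\epsilon$ and $Q$ be as in Corollary 1, and put

$$r=\lceil\log(2+10^5Q)\rceil,\qquad N=\lceil e\,r(1+\lambda\rho D)\rceil,\qquad K=8+\big\lceil\sqrt{\kappa/(nN)}\big\rceil .$$

Then $\lceil\log_4(2\Delta/\epsilon)\rceil$ successive calls of Algorithm 1 with the estimator (6) give expected excess risk at most $\epsilon$. The number of loss derivatives evaluated is

$$O\Big(\big(nN+\sqrt{nN\kappa}\big)\log\frac\Delta\epsilon\Big).$$

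### 3.4 Lower Bounds

We first show that a rate faster than $1/T$ requires information beyond what S-SAGA uses.

**Proposition 3.** Fix $n$, $\mu$, $D$ and $T\ge1$. Consider an algorithm that knows $g$, the losses and the means $\bar x_i$, and otherwise sees the noise only through $T$ draws. There is a problem satisfying Assumption 1 with $L=2\mu$ and $\|\theta_*\|\le D$ on which its output has $\mathbf E\|\hat\theta-\theta_*\|^2\ge cD^2/T$.

Next, let the algorithm know $g$, the samples and the entire noise distribution, and allow it unlimited computation and memory. It accesses the losses through $T$ adaptive queries $(i,z)$, each returning $\phi_i$ and all its derivatives at $z$.

**Theorem 4.** Fix $r\ge1$, $n\ge1$, $D>0$, $L\ge2\mu$ and an integer

$$T\ge\max\{n,\ \kappa^2/n,\ (n\kappa)^{2/3}\}.$$

For every such randomized algorithm, there is a problem (1) with dropout probability $1/2$ on which

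$$\mathbf E[F(\hat\theta)]-F(\theta_*)\ \ge\ \frac\mu2\,\mathbf E\|\hat\theta-\theta_*\|^2\ \ge\ c_r\,\frac{L^2D^2}\mu\,\frac{n^{2r}}{T^{2r+1}}.$$

The problem has $\|\theta_*\|\le D$ and $d\le n+\log_2(8T/n)$. It satisfies Assumptions 1–3 with $\Lambda=L/4$ and $\lambda\rho D=\sqrt2$, and every $f_i(\cdot\,;\xi_i)$ is $\mu$-strongly convex.

In this range $T\ge\kappa$. Also, $\Delta\le LD^2/2$ when $\theta_0=0$. Thus, if in addition $T\ge3000(n+\sqrt{n\kappa})\log T$, Theorems 1 and 4 show that the minimax excess risk over problems with $\|\theta_*\|\le D$ is

$$\frac{L^2D^2}{\mu}\,\frac{n^2}{T^3}$$

up to absolute constants. The algebraic term of Theorem 3(a) is optimal in the same sense. We do not claim optimality for the factor $1+\kappa/T$ when $T<\kappa$, or for Theorem 3(b). Table 1 collects the results.

**Table 1.** Leading term of the excess risk for large $T$, and working space, up to constant factors. Here $N\le\lceil T/n\rceil$.

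| method | leading term | space | access to the noise |
|---|---|---|---|
| S-SAGA with averaging | $\sigma_c^2/(\mu T)$ | $n+d$ | draws, means |
| Kulunchakov & Mairal (2020) | $\tilde\sigma^2/(\mu T)$ | $n+d$ | draws |
| Scalar-SVRG | $\sigma_c^2(\theta_*)/(\mu T)$ | $d$ | draws, means |
| Fourier-SVRG | $\Lambda^2D^2n^2/(\mu T^3)$ | $d+N\log N$ | draws, $\Psi_i$ |
| lower bound ($\Lambda=L/4$) | $\Lambda^2D^2n^2/(\mu T^3)$ | unlimited | full distribution |

## 4. Application to Logistic Regression with Dropout

Consider the first model in the experiments of Zheng & Kwok (2018). Here $\phi_i(z)=\log(1+e^{-y_iz})$ with $y_i=\pm1$, the regularizer is $g(\theta)=\frac\mu2\|\theta\|^2$, and the dropout probability is $p$. We may take $\beta_i=1/4$, $\rho_i=R_i=\|x_i\|/(1-p)$ and $L=\mu+\max_iR_i^2/4$.

The derivative of the loss is $\frac12\tanh(z/2)-y_i/2$, and $|\tanh(z/2)|\le1$ on the strip $|\mathrm{Im}\,z|\le\pi/2$. Cauchy's estimate gives

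$$\|\phi_i^{(j+1)}\|_\infty\le\tfrac12\,j!\,(2/\pi)^j\le j!/4\qquad(j\ge2).$$

Hence Assumption 3 holds for all orders with $\lambda=1$.

Start from $\theta_0=0$. Since $F(0)=\log2$ and the losses are nonnegative, $\Delta\le\log2$, and $D=\sqrt{2\log2/\mu}$ is a valid radius. Then $\rho D=O(\sqrt\kappa)$ and $Q=O(\kappa^2/\epsilon)$. Theorem 3(b) gives the following.

**Corollary 2.** For $\epsilon\le1/2$, the exact dropout objective of $\ell_2$-regularized logistic regression can be minimized to expected accuracy $\epsilon$ with

$$O\Big(\big(n\sqrt\kappa+\sqrt n\,\kappa^{3/4}\big)\log^2\frac{2\kappa}\epsilon\Big)$$

evaluations of the loss derivative, in any dimension.

A better bound $D$ on the norm of the solution reduces the dependence on $\kappa$.

## 5. Conclusion

We showed that linear models with injected noise can be trained faster than the $1/T$ rate. The method approximates each loss derivative in one variable, and integrates the approximation through the characteristic function of the noise. This gives the minimax rate $n^2/T^3$ for smooth losses and polylogarithmic complexity for the logistic loss, with little memory. The results are theoretical. The constants have not been optimized, and the method has not been evaluated empirically.

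## A. Extension to Unbounded Noise

For a differentiable function $f$, let $\mathcal B_f(u,y)=f(u)-f(y)-\nabla f(y)^T(u-y)$. If $f$ is convex and $L$-smooth, then

$$\|\nabla f(u)-\nabla f(y)\|^2\le2L\,\mathcal B_f(u,y)\tag{8}$$

(Nesterov, 2004, Theorem 2.1.5). Thus Assumption 1 implies

$$\mathbf E_{i,\xi}\|\nabla f_i(u;\xi)-\nabla f_i(y;\xi)\|^2\le2L\,\mathcal B_F(u,y)\quad\text{for all }u,y.\tag{9}$$

Exchanging $u$ and $y$ and averaging gives

$$\mathbf E_{i,\xi}\|\nabla f_i(u;\xi)-\nabla f_i(y;\xi)\|^2\le L\,(\nabla F(u)-\nabla F(y))^T(u-y).\tag{10}$$

By Jensen's inequality, (10) implies that $F$ is $L$-smooth. Lemmas 1–3 below use Assumption 1 only through (9) and the strong convexity of $F$.

Condition (9) allows unbounded noise. If $g$ and the losses are smooth and the $\hat x_i$ have finite fourth moments, its left side is at most $\bar L^2\|u-y\|^2$ for some $\bar L$. So (9) holds with some $L\le\bar L^2/\mu$.

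**Theorem 5.** Suppose that $F$ is $\mu$-strongly convex, (9) holds, each $\phi_i'$ is $\beta_i$-Lipschitz, and the $\Psi_i$ are computable. Suppose also that

$$\mathbf E\exp\big(|u^T(\hat x_i-\bar x_i)|/s_i\big)\le2\quad\text{for all unit vectors }u.$$

Set $\rho_i=8s_i\log(eT)$ and $R_i=(\mathbf E\|\hat x_i\|^4)^{1/4}$, and define $\Lambda$ by the sum in (2). Then Theorem 1 holds after enlarging the absolute constants $C$ and $500$.

This gives the rate $n^2\log^2T/T^3$ for Gaussian and Poisson noise. It is also useful for dropout. There, Hoeffding's lemma allows $s_i=C\max_k|x_{ik}|/(1-p)$, which can be much smaller than $\|x_i\|$.

## B. Proofs

### B.1 Proof of Proposition 1

Fix $i$. Let $a=\mathbf E\phi_i'(\hat x_i^T\theta)$, $U=\phi_i'(\hat x_i^T\theta)-a$ and $U'=\phi_i'(\hat x_i'^T\theta)-a$. Then (4) equals

$$U\hat x_i-U'(\hat x_i-\bar x_i)+a\bar x_i .$$

The variable $U'$ is centered and independent of $\hat x_i$. So (4) has mean $\mathbf E[\phi_i'(\hat x_i^T\theta)\hat x_i]$, and its variance is at most

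$$\mathbf E[U^2\|\hat x_i\|^2]+\mathbf E[U'^2]\,\mathbf E\|\hat x_i\|^2=\mathbf E[(U-U')^2\|\hat x_i\|^2].$$

The first claim follows from independence across samples and copies.

For the second claim, insert $\phi_i'(\hat x_i^T\theta_*)$ and $\phi_i'(\hat x_i'^T\theta_*)$ in the definition of $\sigma_c^2(\theta)$. This gives

$$\sigma_c^2(\theta)\le3\sigma_c^2(\theta_*)+\frac6n\sum_iR_i^2\,\mathbf E\big(\phi_i'(\hat x_i^T\theta)-\phi_i'(\hat x_i^T\theta_*)\big)^2 .$$

Apply (8) to $\phi_i$, and use $\beta_iR_i^2\le L$ and the convexity of $g$. The last term is then at most $12L\,\mathcal B_F(\theta,\theta_*)=12L\,\delta(\theta)$. ∎

### B.2 Proof of Proposition 2

Fix $i$ with $W>0$, and let $\hat\tau=(\hat x_i^T\theta-o)/W$. The middle term of (6) is $\mathbf E[P(\hat\tau)\hat x_i]$. Therefore

$$\mathbf EG_{i,N}=\phi_i'(o)\bar x_i+\mathbf E[q(\hat\tau)\hat x_i]=\mathbf E[\phi_i'(\hat x_i^T\theta)\hat x_i],$$

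and

$$\mathrm{Var}(G_{i,N})\le\frac1N\,\mathbf E\big[(q(\hat\tau)-P(\hat\tau))^2\|\hat x_i\|^2\big].\tag{11}$$

Since $q=H$ on $[-1,1]$, it remains to bound $\|H-P\|_\infty$.

*Smoothness of $H$.* The convolution of a function $f$ with the uniform density on $[-1/r,1/r]$ has derivative $\frac r2[f(\tau+1/r)-f(\tau-1/r)]$. Hence $\|\chi^{(j)}\|_\infty\le r^j$ for $0\le j\le r$. On $[-3,3]$, we have $|q|\le3\beta_iW$, and $|q^{(j)}|\le\beta_iW\,j!\,(\lambda W)^{j-1}$ for $1\le j\le r$.

The product $\chi q$ vanishes near $\pm\pi$, so $H^{(r-1)}$ is Lipschitz on $\mathbb R$. Leibniz's rule and $\binom rjj!\le r^j$ give

$$\|H^{(r)}\|_\infty\le\beta_iWr^r\Big(3+\sum_{j=1}^r(\lambda W)^{j-1}\Big)\le4\beta_iWr^r(1+\lambda W)^{r-1}.$$

*Approximation by $P$.* Let $\mathcal F_N(\tau)=\sum_{|k|<N}(1-|k|/N)e^{\mathrm ik\tau}\ge0$ be the Fejér kernel. Then (5) reads

$$P(\tau)=\frac1{3N}\sum_jH(\tau_j)\,(2\mathcal F_{2N}-\mathcal F_N)(\tau-\tau_j).$$

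In particular, $P$ is real. Averaging over the nodes is exact for trigonometric polynomials of degree less than $3N$. Each Fejér kernel therefore has node average 1, so the linear map $H\mapsto P$ has norm at most 3 in the supremum norm.

The kernel $2\mathcal F_{2N}-\mathcal F_N$ has degree $2N-1$, and its coefficients equal 1 for $|k|\le N$. So the same exactness shows that the map reproduces trigonometric polynomials of degree at most $N$. Consequently, $\|H-P\|_\infty$ is at most 4 times the error of the best approximation of degree $N$.

By the Jackson–Favard inequality (DeVore & Lorentz, 1993, Chapter 7), that error is at most $\frac\pi2N^{-r}\|H^{(r)}\|_\infty$ for any $2\pi$-periodic $H$ with Lipschitz $H^{(r-1)}$. Hence

$$\|H-P\|_\infty\le8\pi\beta_iW(1+\lambda W)^{r-1}(r/N)^r.\tag{12}$$

Insert (12) and $W=\rho_i\|\theta\|$ in (11), and use $\mathrm{Var}(G_N)=n^{-2}\sum_i\mathrm{Var}(G_{i,N})$. ∎

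### B.3 Analysis of Algorithms 1 and 2

An *epoch* is one execution of steps 3–9 of Algorithm 1. All iterates stay in $\Theta$, and $\gamma\le1/(3L)$ and $\alpha\le1/2$. The error of the snapshot gradient is reused throughout an epoch, so it is correlated with the iterates. The first Lemma controls this correlation.

**Lemma 1.** Condition on the state $(\theta,z_0)$ at the start of an epoch, and let $(\theta^+,z_m)$ be the state at its end. If $\zeta=G-\nabla F(\theta)$ has mean zero, then

$$\mathbf E\,\delta(\theta^+)\le(1-\alpha)\delta(\theta)+\frac{\alpha^2}{2\Gamma}\big(\|z_0-\theta_*\|^2-\mathbf E\|z_m-\theta_*\|^2\big)+\Gamma\,\mathbf E\|\zeta\|^2 .$$

*Proof.* First condition on $\zeta$ as well, and let $\tilde F(u)=F(u)+\zeta^Tu$. Consider an inner step from $z$ to $z^+$, and put $y^+=(1-\alpha)\theta+\alpha z^+$. Given the past, $\mathbf Ev=\nabla\tilde F(y)$, and (9) gives

$$\mathbf E\|v-\nabla\tilde F(y)\|^2\le2L\,\mathcal B_F(\theta,y).$$

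Write $Z=\|z-\theta_*\|^2-\|z^+-\theta_*\|^2$. The optimality condition of the projection yields

$$\alpha v^T(z^+-\theta_*)\le\frac{\alpha^2}{2\gamma}Z-\frac1{2\gamma}\|y^+-y\|^2 .$$

Combine this with the $L$-smoothness of $\tilde F$, using $y^+-y=\alpha(z^+-z)$ and $1/\gamma-L\ge2L$:

$$\begin{aligned}\tilde F(y^+)&\le\tilde F(y)+\alpha v^T(\theta_*-z)+\frac{\alpha^2}{2\gamma}Z+(\nabla\tilde F(y)-v)^T(y^+-y)-L\|y^+-y\|^2\\&\le\tilde F(y)+\alpha v^T(\theta_*-z)+\frac{\alpha^2}{2\gamma}Z+\frac{\|v-\nabla\tilde F(y)\|^2}{4L}.\end{aligned}$$

The last term has expectation at most $\frac12\mathcal B_F(\theta,y)$. Since $\alpha(\theta_*-z)=\alpha(\theta_*-y)+(1-\alpha)(\theta-y)$, convexity gives

$$\tilde F(y)+\alpha\nabla\tilde F(y)^T(\theta_*-z)\le\alpha\tilde F(\theta_*)+(1-\alpha)\big(\tilde F(\theta)-\mathcal B_F(\theta,y)\big).$$

As $1-\alpha\ge1/2$, we obtain

$$\mathbf E\tilde F(y^+)\le\alpha\tilde F(\theta_*)+(1-\alpha)\tilde F(\theta)+\frac{\alpha^2}{2\gamma}\mathbf EZ .$$

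The point $\theta^+$ is the mean of the $m$ points $y^+$. Average over the inner steps, apply Jensen's inequality, and take expectation over $\zeta$:

$$\mathbf E\,\delta(\theta^+)\le(1-\alpha)\delta(\theta)+\frac{\alpha^2}{2\Gamma}\big(\|z_0-\theta_*\|^2-\mathbf E\|z_m-\theta_*\|^2\big)+\alpha\,\mathbf E[\zeta^T(\theta_*-\bar z)].$$

To bound the last term, run a second inner loop from $z_0$ with the same draws $(i,\xi)$, but with $G=\nabla F(\theta)$. Mark its iterates by primes. They are independent of $\zeta$, so $\mathbf E[\zeta^T(\theta_*-\bar z')]=0$.

Let $\eta=\gamma/\alpha$. At each step $y-y'=\alpha(z-z')$. Given $\zeta$ and the past, (10) implies

$$\begin{aligned}&\mathbf E\big\|z-z'-\eta(\nabla f_i(y;\xi)-\nabla f_i(y';\xi))\big\|^2\\&\qquad\le\|z-z'\|^2-\frac\eta\alpha(2-\gamma L)(\nabla F(y)-\nabla F(y'))^T(y-y')\le\|z-z'\|^2 .\end{aligned}$$

The projection is nonexpansive. By Minkowski's inequality and induction,

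$$\big(\mathbf E[\|z_j-z_j'\|^2\mid\zeta]\big)^{1/2}\le j\eta\|\zeta\|.$$

Therefore $\alpha\,\mathbf E[\zeta^T(\bar z'-\bar z)]\le\alpha m\eta\,\mathbf E\|\zeta\|^2=\Gamma\,\mathbf E\|\zeta\|^2$. ∎

**Lemma 2.** Let $K\ge9$. Suppose that $G_N$ is unbiased and $\mathrm{Var}(G_N(u))\le A+B\delta(u)$ on $\Theta$, where $B\le\mu K/256$. Then the output $\theta^{\rm out}$ of Stage$(\theta,K,N)$ satisfies

$$\mathbf E\,\delta(\theta^{\rm out})\le\frac14\delta(\theta)+\frac{128A}{\mu K}.$$

The stage evaluates at most $4nNK+2K+384\kappa/K$ loss derivatives.

*Proof.* Let $\delta_k$ and $d_k$ be the expectations of $\delta(\theta)$ and $\|z-\theta_*\|^2$ after epoch $k$, and put $U_k=(k+3)^2\delta_k$. These are finite by Lemma 1 and induction. Multiply Lemma 1 by $(k+3)^2$, and use $(k+1)(k+3)\le(k+2)^2$ and $(k+3)^2\le\frac{16}9(k+2)^2$. This gives

$$U_k\le U_{k-1}+\frac2\Gamma(d_{k-1}-d_k)+\Gamma(k+3)^2A+\frac{16}9\Gamma B\,U_{k-1}.$$

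We have $U_0=9\delta_0$. Strong convexity gives $2d_0/\Gamma\le4\delta_0/(\mu\Gamma)=K^2\delta_0/16$. Also, $\Gamma KB\le1/4$. Summing the recursion, $U=\max_{0\le k\le K}U_k$ satisfies

$$U\le\Big(9+\frac{K^2}{16}\Big)\delta_0+\Gamma K(K+3)^2A+\frac U2 .$$

Since $K+3\ge12$,

$$\delta_K\le\Big(\frac{18}{144}+\frac18\Big)\delta_0+2\Gamma KA=\frac{\delta_0}4+\frac{128A}{\mu K}.$$

Finally, each epoch evaluates at most $4nN+2m$ loss derivatives, and $m\le1+192\kappa/K^2$. ∎

**Lemma 3.** Algorithm 2 evaluates at most $T$ loss derivatives. Suppose that every stage satisfies the conditions of Lemma 2 with $A=V/(nN^{2r+1})$. Then

$$\mathbf E\,\delta(\hat\theta_T)\le4\Delta\,e^{-T/(1000t_0)}+C_r\frac V\mu\,\frac{n^{2r}}{T^{2r+1}}\Big(1+\frac\kappa T\Big)^{2r}.$$

*Proof.* Consider a stage with $t=t_s\ge n+\sqrt{n\kappa}$. Then $\kappa/t\le K\le9+\kappa/t$, so $nK\le9t$ and $t\le nNK\le10t$. By Lemma 2, the stage costs at most $(40+18+384)t\le500t$ evaluations. Moreover,

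$$\sum_st_s\le St_0+\frac{\bar t}{1-2^{-1/(4r+1)}}\le\frac T{500}.$$

This proves the first claim.

Since $N\ge t/(nK)$,

$$\frac{128A}{\mu K}\le\nu(t)\equiv\frac{128V}{\mu t}\Big[\frac nt\Big(9+\frac\kappa t\Big)\Big]^{2r}.$$

The function $\nu$ is nonincreasing, and $\nu(t/a)\le a^{4r+1}\nu(t)$ for $a\ge1$. Hence $\nu(t_s)\le2^{S-s}\nu(\bar t)$. Iterating Lemma 2,

$$\mathbf E\,\delta(\theta_S)\le4^{-S}\Delta+\sum_{s=1}^S4^{s-S}\nu(t_s)\le4^{-S}\Delta+2\nu(\bar t).$$

Substituting the values of $S$ and $\bar t$ completes the proof. ∎

### B.4 Proof of Theorem 1

In case (a), Proposition 2 allows $V=64\pi^2\Lambda^2D^2$ and $B=0$. Apply Lemma 3 with $r=1$.

In case (b), strong convexity gives $\|\theta\|^2\le2\|\theta_*\|^2+4\delta(\theta)/\mu$. Proposition 2 then allows

$$V=128\pi^2\Lambda^2\|\theta_*\|^2,\qquad B=\frac{256\pi^2\Lambda^2}{\mu nN^3}.$$

The condition $B\le\mu K/256$ holds if $nKN^3\ge2^{16}\pi^2\kappa_\xi^2$. In a stage with $t=t_s\ge t_0$,

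$$nKN^3\ge\frac{t^3}{n^2(9+\kappa/t)^2}\ge\frac1{100}\min\Big\{\frac{t^3}{n^2},\frac{t^5}{n^2\kappa^2}\Big\}\ge\frac{500^3}{100}\kappa_\xi^2\ge2^{16}\pi^2\kappa_\xi^2 .$$

So Lemma 3 applies again. ∎

### B.5 Proof of Theorem 2

Use Proposition 1 and Lemma 3 with $r=0$. In case (a), take $V=\sigma^2$ and $B=0$. In case (b), take $V=3\sigma^2$ and $B=12L/(nN)$. Then $B\le\mu K/256$, because $nNK\ge t_0\ge3072\kappa$. ∎

### B.6 Proof of Theorem 3

Part (a) follows from Proposition 2 and Lemma 3, with $B=0$ and $V=64\pi^2r^{2r}\Lambda^2D^2(1+\lambda\rho D)^{2r-2}$.

For part (b), Proposition 2 and the choice of $N$ allow $A=64\pi^2\Lambda^2D^2e^{-2r}$ and $B=0$ in Lemma 2. After the stated number of stages, the expected excess risk is at most

$$\frac\epsilon2+\frac43\cdot\frac{128A}{9\mu}\le\frac\epsilon2+12000\,Qe^{-2r}\epsilon\le\epsilon .$$

By Lemma 2, each stage evaluates $O(nNK+\kappa/K)=O(nN+\sqrt{nN\kappa})$ loss derivatives. ∎

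### B.7 Proof of Proposition 3

Take $d=1$, $\phi_i(z)=\mu z^2/2$ and $g(\theta)=\mu\theta^2/2-\mu D\theta$. Let each $\hat x_i$ take the values $0,1,-1$ with probabilities $1-b,\ b/2,\ b/2$. Then $\bar x_i=0$ and $\theta_*=D/(1+b)$.

Compare $b_0=1/2$ with $b_1=1/2+1/(4\sqrt T)$. The two minimizers differ by at least $D/(12\sqrt T)$. The Kullback–Leibler divergence between the laws of $T$ draws is at most $4T(b_1-b_0)^2=1/4$. By Pinsker's inequality, their total variation distance is less than $1/2$. So, on one of the two problems, $|\hat\theta-\theta_*|\ge D/(24\sqrt T)$ with probability at least $1/4$. ∎

### B.8 Proof of Theorem 4

The construction makes the perturbed prediction uniform on a lattice. Near each lattice point, the loss derivative is constant and carries a hidden sign. The minimizer depends on the sums of these signs.

*Step 1: the problem.* Choose $M=2^k$ with $4T/n\le M<8T/n$. Put

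$$h=D/M,\qquad a=\varepsilon LD/M^r\le\varepsilon Lh,$$

where $\varepsilon\le2^{-10}$ will depend only on $r$. Write $\theta=(u,v)\in\mathbb R^k\times\mathbb R^n$. Let $w=(2^{-l/2})_{l=1}^k$, $u_0=Dw/2$ and $x_i=(w,\mathbf e_i)$, where $\mathbf e_i$ is the $i$th unit vector.

Under dropout with $p=1/2$, each coordinate is multiplied by 0 or 2. So we may take $R_i=\sqrt8$ and $\rho_i=\sqrt2$. The first block $\hat w$ of $\hat x_i$ satisfies $\|\hat w\|\le2$. By binary expansion, $\hat w^Tu_0=Jh$, where $J$ is uniform on $\{0,\dots,M-1\}$.

Fix a $C^\infty$ function $\omega$, compactly supported in $(-\frac12,\frac12)$, with $\omega(\tau)=\tau$ on $[-\frac14,\frac14]$. Fix a $C^\infty$ function $\varsigma$ whose derivative is 1-periodic, vanishes on $[-\frac18,\frac18]$, and is at least $|\omega''|$ on $[-\frac12,\frac12]$. This is possible because $\omega''=0$ on $[-\frac14,\frac14]$. For signs $s_{ij}=\pm1$, define

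$$\phi_i(z)=ah\Big[\int_0^{z/h}\varsigma(\tau)\,d\tau+\sum_{j=0}^{M-1}s_{ij}\,\omega(z/h-j)\Big],$$

$$g(u,v)=\frac L4\|u-u_0\|^2+\frac\mu2\|v\|^2-\frac an\sum_{i=1}^n\mathbf E[\varsigma(J)\hat x_i]^T\theta .$$

The regularizer does not depend on the signs, and the answer to a query depends on at most one sign.

Each $\phi_i$ is convex. For $1\le l\le r$,

$$\|\phi_i^{(l+1)}\|_\infty\le C_ra/h^l\le C_r\varepsilon LD^{1-l}.$$

Choose $\varepsilon$ so that $C_r\varepsilon\le1/16$. Then Assumption 3 holds with $\beta_i=L/16$ and $\lambda=1/D$, and $\Lambda=L/4$. Since $\mu\le L/2$ and $\beta_iR_i^2=L/2$, every $f_i(\cdot\,;\xi_i)$ is $L$-smooth and $\mu$-strongly convex.

*Step 2: the minimizer.* For $0\le j<M$,

$$\phi_i'(jh+y)-a\varsigma(j)=as_{ij}\qquad\text{if }|y|\le h/8,\tag{13}$$

$$\big(\phi_i'(jh+y)-a\varsigma(j)\big)y\ge-ah/2\qquad\text{for all }y.\tag{14}$$

The identity (13) follows from the definitions. For $|y|\le h/2$, the left side of (14) is at least $as_{ij}y$, because $\phi_i'$ is nondecreasing. For $|y|\ge h/2$ it is nonnegative, because $\phi_i'((j\pm\frac12)h)=a\varsigma(j\pm\frac12)$ and both $\phi_i'$ and $\varsigma$ are nondecreasing.

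Write $\theta_*=(u_*,v_*)$. Take the inner product of $\nabla F(\theta_*)=0$ with $\theta_*-(u_0,0)$, and apply (14) with $j=J$ and $y=\hat x_i^T(\theta_*-(u_0,0))$. This gives

$$\frac L2\|u_*-u_0\|^2+\mu\|v_*\|^2\le\frac{ah}2 .$$

Hence $\|u_*-u_0\|\le\sqrt\varepsilon\,h\le h/32$, and $Y=\hat w^T(u_*-u_0)$ satisfies $|Y|\le h/16$.

The optimality condition for coordinate $v_i$ says that $v_{*,i}$ is the zero of

$$\Phi_i(t)=\frac1n\,\mathbf E\big[\phi_i'(Jh+Y+2t)-a\varsigma(J)\big]+\mu t .$$

The function $\Phi_i(t)-\mu t$ is nondecreasing. Define

$$\sigma=\frac a{\mu n\sqrt M},\qquad\tilde v_i=-\frac\sigma{\sqrt M}\sum_js_{ij}.$$

By (13), $\Phi_i(t)=\mu(t-\tilde v_i)$ for $|t|\le h/32$. Therefore

$$|v_{*,i}|\le|\Phi_i(0)|/\mu=|\tilde v_i|,\qquad\text{and}\qquad v_{*,i}=\tilde v_i\ \text{ if }|\tilde v_i|\le h/32.\tag{15}$$

*Step 3: random signs.* Let the signs be independent and uniform, so that $\mathbf E\tilde v_i^2=\sigma^2$. The conditions on $T$ give $n^2M\ge\kappa^2$ and $nM^3\ge\kappa^2$. It follows that

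$$\sigma\le\varepsilon h,\qquad n\sigma^2=\frac{\varepsilon^2\kappa^2D^2}{nM^{2r+1}}\le\varepsilon^2D^2 .$$

By (15) and Markov's inequality,

$$\Pr(v_{*,i}\ne\tilde v_i)\le1024\varepsilon^2,\qquad\Pr(\|v_*\|>D/4)\le16\varepsilon^2 .$$

Since $\|u_*\|\le3D/4$, the event $\mathcal G=\{\|\theta_*\|\le D\}$ has probability at least $1-16\varepsilon^2$.

*Step 4: the error.* With each query, reveal to the algorithm the sign on which the answer depends, if there is one. Condition on its internal randomness and on everything revealed. The output $\hat\theta=(\hat u,\hat v)$ is then fixed, and the remaining signs are independent and uniform.

At most $2T/M\le n/2$ indices $i$ have more than $M/2$ revealed signs. For any other $i$, the difference $\hat v_i-\tilde v_i$ is a constant plus $\sigma X/\sqrt M$, where $X$ is a sum of $M'\ge M/2$ independent signs. Since $\mathbf EX^4\le3M'^2$, the Paley–Zygmund inequality gives $\Pr(X^2\ge M'/2)\ge1/12$.

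By the symmetry of $X$, we get $|\hat v_i-\tilde v_i|\ge\sigma/2$ with conditional probability at least $1/24$. Thus

$$\sum_i\Pr\big(|\hat v_i-\tilde v_i|\ge\sigma/2\big)\ge n/48.$$

Removing the exceptional events of Step 3,

$$\mathbf E\big[\|\hat\theta-\theta_*\|^2\,\mathbf 1_{\mathcal G}\big]\ge\frac{n\sigma^2}4\Big(\frac1{48}-1040\varepsilon^2\Big)\ge\frac{n\sigma^2}{400}\ge c_r\,\kappa^2D^2\frac{n^{2r}}{T^{2r+1}},$$

where the last step uses $M<8T/n$. The event $\mathcal G$ depends only on the signs. So some choice of signs in $\mathcal G$ has mean squared error at least this large. Strong convexity gives the bound on the excess risk. ∎

### B.9 Proof of Theorem 5

It suffices to prove Proposition 2 for $r=1$ and $N\le T$, with a larger constant. The argument of Section B.4 then applies.

Unbiasedness, (11) and (12) do not use boundedness of the noise. The only change is that $\hat\tau$ may lie outside $[-1,1]$. Since $|q(\tau)|\le\beta_iW|\tau|$ and $\|H\|_\infty\le3\beta_iW$,

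$$|q(\hat\tau)-P(\hat\tau)|\le\frac{8\pi\beta_iW}N+4\beta_iW|\hat\tau|\,\mathbf 1\{|\hat\tau|>1\}.$$

Write $|\hat\tau|=Y/y$, where $Y=|\theta^T(\hat x_i-\bar x_i)|/(s_i\|\theta\|)$ and $y=8\log(eT)$. Using $Y^4\le Ce^{Y/2}$ and $\mathbf Ee^Y\le2$,

$$\mathbf E\big[\hat\tau^4\,\mathbf 1\{|\hat\tau|>1\}\big]\le\mathbf E\big[Y^4e^{(Y-y)/2}\big]\le Ce^{-y/2}\le CN^{-4}.$$

By the Cauchy–Schwarz inequality, the right side of (11) is at most $C\beta_i^2W^2R_i^2/N^3$. Summing over $i$ gives $\mathrm{Var}(G_N(\theta))\le C\Lambda^2\|\theta\|^2/(nN^3)$, as required. ∎
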